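# Optimal Similarity Search from a Shared Seed: Data-Dependent Exponents without Data-Dependent Hash Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce PLASH (Pivoted LocAlity Sensitive Hashing), an index for $c$-approximate near-neighbor search. The buckets that a query reads depend only on the query and a public random seed. Classical LSH has the same property, but cannot beat the exponent $1/c^2$ in Euclidean space. The exponent $1/(2c^2-1)$ was previously reached only by hash functions learned from the dataset.

We show that such functions are unnecessary. With a small geometric sketch in each bucket, fixed query addresses attain the entire data-dependent trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten on worst-case data. The query time is $n^{\rho_q+\varepsilon}$ and the space is $n^{1+\rho_u+\varepsilon}$ whenever $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}$. Queries take one round of probes, and points are inserted online. At the balanced exponent $1/(2c^2-1)$, the addresses available to an insertion are fixed in advance as well. We also prove that no rule for filling fixed-address buckets does better.

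## 1 Introduction

In the $(c,r)$-approximate near-neighbor problem we preprocess $n$ points. Given a query $q$ within distance $r$ of some data point, we must return a data point within distance $cr$. We treat $\ell_p$ distances for $1\le p\le2$ and write $C=c^p$. For Hamming and Jaccard distance, $p=1$.

**Why Fixed Hash Functions Matter:** Meisburger and Shrivastava [1] built SLASH, a distributed index over billions of points, on three design choices. All machines derive their hash functions from one seed. Each query is hashed once and its addresses are broadcast. Each bucket is a sketch of fixed size. They argue that the resulting freedom from communication is out of reach for methods more sophisticated than LSH. Their theorem assumes i.i.d. data and an LSH exponent $\rho_0<1/2$, and gives query exponent $\rho_0/(1-\rho_0)$. For an optimal LSH family this is $1/(C-1)$.

**The LSH Barrier:** LSH achieves exponent $1/C$ [2, 3], and no LSH family does better [4]. Data-independent filters give query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}$ when $(C+1)\sqrt{\rho_q}+(C-1)\sqrt{\rho_u}\ge2\sqrt C$ [7, 8]. Data-dependent hashing [5, 6, 7] improves this condition to

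$$C\sqrt{\rho_q}+(C-1)\sqrt{\rho_u}\ \ge\ \sqrt{2C-1},\tag{1}$$

whose balanced point is $\rho_q=\rho_u=1/(2C-1)$. In those structures, a query must read cluster centers from the index before it knows where to look next. Liu, Pan and Yin [10] attribute the improvement over LSH to this adaptivity. (Function inversion improves on (1) near linear space [12], and is also adaptive.)

**Closest Earlier Work:** Andoni, Razenshteyn and Shekel Nosatzki [9] store a few pivots near the mean at each node of a bit-sampling trie. In Hamming space this gives exponent roughly $1/(c\ln4)$ for large $c$, which lies strictly between $1/c$ and $1/(2c-1)$. We take from them the idea that a query either is answered by a pivot or learns that the bucket is spread out. The idea of moving clustered points into smaller balls comes from [6, 7]. Falconn++ [11] prunes buckets by projection value, with an analysis confined to the sphere and a restricted range of radii.

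**Our Focus and Contributions:** We determine the optimal exponents for indexes with fixed query addresses and bounded buckets.

**1. An Algorithm:** Every point of (1) is attainable by such an index, with worst-case bounds on the time of each insertion and the size of each bucket (Theorem 1).

**2. A Matching Lower Bound:** No pair violating (1) is attainable, even if the bucket contents are an arbitrary function of the whole dataset (Theorem 2).

**3. Distributed Search by Counting:** SLASH's guarantee of search without distance computations holds with exponent $1/(2C-1)$, for every $C>1$ and with no distributional assumption (Corollary 3).

## 2 Background

### 2.1 Fixed-Address Indexes

**Definition 1.** A *fixed-address index* has a random seed, a map $I$ from queries to finite sets of addresses, and a table. The map $I$ depends only on the seed. The table may depend arbitrarily on the seed and the dataset, and holds at most $b$ data points at each address. The index *answers* $q$ if some address in $I(q)$ holds a point within distance $cr$ of $q$. Its *query cost* is $b\max_q|I(q)|$. Its *size* is the number of stored copies of points.

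We work in the real RAM. The bound $n$ is known in advance and is sufficiently large. The data, their order and the query are independent of the seed. We write $D$ for the input distance and $|\cdot|$ for the Euclidean norm.

### 2.2 Random Features

We first move all points to a sphere of constant radius. This is a standard use of random features [13]; see also [8].

**Lemma 1.** Let $1<c_3<\sqrt C$. There are a constant $R>c_3$ and a data-independent random map $f$ into the sphere of radius $R$ in dimension $O(\log n)$ with the following property. For any query $q$ and any $n$ data points, with probability at least $1-n^{-2}$, every data point $y$ satisfies

$$D(q,y)\le r\ \Rightarrow\ |f(q)-f(y)|\le1,\qquad D(q,y)>cr\ \Rightarrow\ |f(q)-f(y)|>c_3 .$$

**Proof:** For each $\kappa>0$ there is a random unit vector $\phi(x)$ with $\mathbb E\langle\phi(x),\phi(y)\rangle=e^{-\kappa(D(x,y)/r)^p}$. For $\ell_p$, take $\phi(x)=(\cos\langle\xi,x\rangle,\sin\langle\xi,x\rangle)$, where $\xi$ has independent, suitably scaled symmetric $p$-stable coordinates. For Jaccard distance, concatenate $\mathrm{Poisson}(\kappa/r)$ many MinHashes and hash the result to a random sign.

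Thus $\mathbb E|\phi(q)-\phi(y)|^2$ is at most $u_1=2(1-e^{-\kappa})$ for near pairs and at least $u_2=2(1-e^{-\kappa C})$ for far pairs. As $\kappa\to0$ we have $u_2\to0$ and $u_2/u_1\to C$. So we can fix $\kappa$ and $u$ with $u_1<u<u_2/c_3^2$ and $R:=u^{-1/2}>c_3$. Concatenate $O(\log n)$ independent features, scale to norm $R$, and apply Hoeffding's inequality. ∎

For $\ell_p^d$, storing or evaluating $f$ costs $O(d\log n)$. Each operation evaluates $f$ once, and our bounds omit this cost. From now on we identify points with their images.

## 3 Our System: PLASH

**Design: The Query Never Learns a Center.** Data-dependent hashing gains by viewing a cluster from its own center $o$, from which most of its points look orthogonal. Our query does not know $o$. Two challenges follow.

**Hashing Around an Unknown Center:** We draw Gaussian vectors $g_1,g_2,\dots$ and let a point $z$ give index $j$ a weight proportional to $e^{\theta\langle g_j,z\rangle}/j$. Fix any target $w$. A vector that looks like a sample from $N(\theta w,\mathrm{Id})$ first appears at $j\approx e^{\theta^2|w|^2/2}$. Its normalized weight is then about $e^{-\theta^2|w-z|^2/2}$, which does not involve the origin. One hash function therefore serves all centers at once, and only the analysis has to choose $w$.

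The factor $1/j$ is borrowed from the Poisson functional representation [14]. The effect resembles Gaussian source coding with side information known only to the decoder [15].

**Heavy Buckets:** With so few probes, buckets may receive many far points. The sketch has to decide which points are worth keeping.

### 3.1 Our Solution: Pivot Sketches instead of Buckets

The sketch at an address is a small collection of *cells*. A cell is a ball with a short list of *pivots*, no two of which point in similar directions from its center. An arriving point meets one of three fates.

- It is **captured** by a smaller ball at the same address, if it lies well inside the current ball or leans toward a pivot.
- It is **retained** as a new pivot, at a rate that decays as in reservoir sampling.
- It **passes** to longer addresses.

Few passing points can share a direction, since otherwise too many of them would have become pivots. Moreover, if no pivot answers the query, then the query and its neighbor subtend a small angle at the center. These two facts give the trade-off (1).

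## 4 Overall Algorithm and Implementation Details

**Parameters:** Fix $\varepsilon>0$ and a pair satisfying (1). Choose $1<c_1<c_2<c_3<\sqrt C$ with $c_1$ close to $\sqrt C$, and put $\alpha=1-1/c_1^2$. By continuity, after raising each exponent by at most $\varepsilon$ and lowering it if needed, we may assume

$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}=\sqrt{1-\alpha^2}.\tag{2}$$

This is equality in (1) with $c_1^2$ in place of $C$. In *balanced mode* we take $\rho_q=\rho_u=1/(2c_1^2-1)$. In *general mode* any solution of (2) is allowed. Set

$$a_0=\frac{c_1-1}{2},\qquad h_0=\frac{\alpha a_0}{2},\qquad \Lambda=\frac{R+1}{\alpha}+\frac1{2a_0}.$$

For $0<\delta\le1/2$ write $\lambda=\sqrt{1-\delta^2}$, $\beta=\sqrt{2\delta}$ and $\zeta=2\delta+2\beta\Lambda$. Fix $\delta$ so small that $\zeta\le h_0/2$ and

$$\delta^2R^2+2\beta R(R+1)\le c_2^2-c_1^2,\tag{3}$$

$$(\sqrt\rho\,h+2\delta)^2\le(\rho+\varepsilon)(h-\zeta)^2\quad\text{for all }h\ge h_0,\ \rho\in\{\rho_q,\rho_u\}.\tag{4}$$

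Next define

$$J=\left\lceil\frac{\ln(R/a_0)}{\ln(1/\lambda)}\right\rceil,\qquad \gamma=\frac{\varepsilon}{(J+1)(R+\Lambda+1)^2},\qquad K=\left\lceil\frac{8}{\gamma h_0^2}\right\rceil .$$

Everything so far is a constant. The parameters that grow with $n$ are

$$\Gamma=n^\gamma,\qquad \theta=\sqrt{2\ln\Gamma},\qquad T=\lceil\Gamma^{(R+\Lambda)^2+1}\rceil,\qquad M=\lceil\Gamma^{\Lambda^2}\rceil .$$

**Initialization:** The seed contains independent standard Gaussian vectors $g_{i,j}$ for $i\in[K]$ and $j\in[T]$. An *address* is a sequence $v=(j_1,\dots,j_i)$ over $[T]$ with $0\le i\le K$. Define

$$\pi_i(j\mid z)=\frac{e^{\theta\langle g_{i,j},z\rangle}/j}{\sum_{j'\le T}e^{\theta\langle g_{i,j'},z\rangle}/j'},\qquad \pi(v\mid z)=\prod_{l\le i}\pi_l(j_l\mid z),$$

$$I(z)=\{v:\ \pi(v\mid z)\ge n^{-\rho_q-2\varepsilon}\}.$$

The seed also contains independent sets $E_0,\dots,E_{K+J}\subseteq[n]$. Each includes every $t$ independently with probability $\min(1,M/t)$. If one of them has more than $2M(1+\ln n)$ elements, we leave the table empty. By the Chernoff bound this has probability $o(1)$.

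A cell has an address, a center, a radius, an arrival counter and a pivot list. Cells form a rooted tree and are created empty when first reached. The root has the empty address, center $0$ and radius $R$. The bucket at $v$ consists of the pivots of all cells with address $v$. In a cell with center $o$ we write $e_x=(x-o)/|x-o|$.

**Pre-processing Phase:** For each data point $x$ in turn, call $\mathrm{Insert}(\text{root},x,1)$.

> **Algorithm 1: Insert$(\sigma,x,W)$.** The cell $\sigma$ has center $o$, radius $a$, depth $s$ in the cell tree, and an address $v$ of length $i$.
>
> 1. Increment the counter of $\sigma$, and call its new value $t$.
> 2. If $a\le a_0$: make $x$ a pivot if $\sigma$ has none, and return.
> 3. *(Capture.)* List the centers $o$ and $o+\delta(z-o)$, where $z$ ranges over the pivots of $\sigma$. If one is within $\lambda a$ of $x$, let $o'$ be the first such center. Call Insert$(\sigma',x,W)$ on the child $\sigma'$ with address $v$, center $o'$ and radius $\lambda a$, and return.
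> 4. *(Retain.)* If $\sigma$ has at most $1/\delta$ pivots, or $t\in E_s$: make $x$ a pivot and return.
> 5. *(Pass.)* If $i<K$, do the following for each $j\in[T]$.
>    - Compute the *tag* $\tau=\delta\lfloor\langle g_{i+1,j}/\theta-o,\,e_x\rangle/\delta\rfloor$. Skip $j$ unless $\tau\in[0,\Lambda+1]$.
>    - Let $\hat x=x$ in balanced mode, and $\hat x=o+\tau e_x$ in general mode. Put $W'=W\,\pi_{i+1}(j\mid\hat x)$.
>    - If $W'\ge n^{-\rho_u-2\varepsilon}$, call Insert$(\sigma',x,W')$ on the child $\sigma'$ labelled $(j,\tau)$. This child has address $(v,j)$, center $o$ and radius $a$.

**Querying:** The query makes no use of centers, radii or tags.

> **Algorithm 2: Query$(q)$.**
>
> 1. Compute $I(q)$ from the seed.
> 2. Fetch all buckets in $I(q)$ at once.
> 3. Return any fetched point within distance $c_2$ of $q$.

We run $O(\log n)$ independent copies of this structure, all sharing the map $f$.

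## 5 Analysis of the Algorithm: Correctness and Complexity

**Theorem 1 [Main Result].** Fix $c>1$, $\varepsilon>0$ and $\rho_q,\rho_u\ge0$ satisfying (1). For $\ell_p$ with $1\le p\le2$, and for Jaccard distance, there is a fixed-address index with the following properties on every sequence of at most $n$ points.

1. A query with a data point within distance $r$ is answered with probability at least $1-1/n$.
2. Every bucket holds at most $n^\varepsilon$ points. The query cost and the query time are at most $n^{\rho_q+\varepsilon}$.
3. Points are inserted online, each in time at most $n^{\rho_u+\varepsilon}$. The space is at most $n^{1+\rho_u+\varepsilon}$.
4. If $\rho_q=\rho_u=1/(2C-1)$, the insertion of $x$ reads and writes only addresses in $I(x)$.

**Proof:** See Appendix 1.

**Theorem 2 [Optimality].** Fix $C>1$ and let $d=\lceil\ln^2n\rceil$. There is a radius $r$ for which the following holds. Suppose a fixed-address index for the $(C,r)$ problem in the Hamming cube $\{0,1\}^d$ has query cost at most $n^{\rho_q+o(1)}$, size at most $n^{1+\rho_u+o(1)}$ and success probability $\Omega(1)$, where $\rho_q,\rho_u\ge0$. Then (1) holds.

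**Proof:** See Appendix 2.

Hamming distance on the cube equals $\|x-y\|_p^p$, so Theorem 2 applies to $\ell_p$ with $C=c^p$. It concerns the indexes of Definition 1 and is not a cell-probe lower bound.

**Zero Distance Computations:** Following [1], call an instance *$k$-bounded* if at most $k$ data points lie within $cr$ of the query. Adding the usual collision-counting filter [1, 17] gives the following.

**Corollary 3.** Let the data be divided arbitrarily among $m$ machines that share the seed. At the price of a factor $k$ in bucket size and query time, the following holds for each $k$-bounded query with probability at least $1-1/n$. Every point within distance $r$ is reported, and no point beyond $cr$ is. The machines build their tables without communicating. After the query is hashed once, they only read and count identifiers. Their answers are combined in $\lceil\log_2m\rceil$ rounds, with at most $k$ identifiers per message.

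**Proof:** See the end of Appendix 1.

## 6 Comparison of Exponents

The table gives the exponents for Euclidean distance with $c=2$, up to arbitrarily small additive terms.

| Method | Fixed query addresses | Balanced query exponent | Query exponent at $\rho_u=0$ | Space exponent at $\rho_q=0$ |
|---|---|---|---|---|
| SLASH [1], i.i.d. data | yes | 1/3 | – | – |
| LSH and filters [3, 7, 8] | yes | 1/4 | 16/25 | 25/9 |
| Data-dependent hashing [6, 7] | no | 1/7 | 7/16 | 16/9 |
| **PLASH** | **yes** | **1/7** | **7/16** | **16/9** |

## 7 Implications and Conclusion

The whole advantage of data-dependent hashing over LSH can be obtained by choosing what the buckets keep. A shared seed, one round of probes and bounded buckets cost nothing in the exponent relative to (1).

The result is asymptotic. Its constants are large, and we make no claim about practical speed. We do not treat deletions. Also, unlike the Topkapi sketches in SLASH, a pivot sketch depends on the sketches at the prefixes of its address, so machines merge their answers and not their tables. Whether independent, fully mergeable bucket sketches can reach $1/(2C-1)$ remains open.

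## References

[1] N. Meisburger, A. Shrivastava. Distributed tera-scale similarity search with MPI. arXiv:2008.03260, 2020.

[2] P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.

[3] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.

[4] R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when q is tiny). ICS 2011.

[5] A. Andoni, P. Indyk, H. Nguyen, I. Razenshteyn. Beyond locality-sensitive hashing. SODA 2014.

[6] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.

[7] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.

[8] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA 2017.

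[9] A. Andoni, I. Razenshteyn, N. Shekel Nosatzki. LSH Forest: practical algorithms made theoretical. SODA 2017.

[10] M. Liu, X. Pan, Y. Yin. Randomized approximate nearest neighbor search with limited adaptivity. arXiv:1602.04421, 2016.

[11] N. Pham, T. Liu. Falconn++: a locality-sensitive filtering approach for approximate nearest neighbor search. NeurIPS 2022.

[12] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. ESA 2024.

[13] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

[14] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[15] A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. IEEE Trans. Inf. Theory, 1976.

[16] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.

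[17] Y. Wang, A. Shrivastava, J. Wang, J. Ryu. Randomized algorithms accelerated over CPU-GPU for ultra-high dimensional similarity search. SIGMOD 2018.

[18] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

## Appendix 1: Proof of the Main Theorem

Fix the embedded data sequence, a query $q$, and a data point $x$ with $|x-q|\le1$. All $o(1)$ terms are uniform over these choices.

By induction on the cell tree, every arrival at a cell with center $o$ and radius $a$ lies within $a\le R$ of $o$. Also $|o|\le R$, since $o$ is a convex combination of $0$ and data points. A path in the cell tree contains at most $J$ captures and $K$ passes.

### A1.1 What the Pivots Guarantee

Consider a cell with center $o$, radius $a>a_0$ and depth $s$. An arrival $y$ that is not captured satisfies $|y-o|>\lambda a$.

**Lemma 2.** For every unit vector $u$, at most $1/\delta$ pivots $z$ satisfy $\langle z-o,u\rangle\ge\beta a$.

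**Proof:** Suppose $z'$ became a pivot after $z$. It was not captured, so

$$(1-\delta^2)a^2<|z'-o-\delta(z-o)|^2\le(1+\delta^2)a^2-2\delta\langle z'-o,z-o\rangle .$$

Hence $\langle z'-o,z-o\rangle<\delta a^2$. If $l$ pivots satisfy the condition of the lemma, summing over them gives

$$2\delta\, l^2a^2=(l\beta a)^2\le\Big|\sum(z-o)\Big|^2\le la^2+\delta\, l^2a^2 .$$

Thus $l\le1/\delta$. ∎

**Lemma 3.** Fix a sequence of $N$ arrivals at the cell and a unit vector $u$, both independent of $E_s$. The expected number of arrivals $y$ that pass and have $\langle e_y,u\rangle\ge2\beta$ is at most $N/(\delta M)$.

**Proof:** If $N\le M$, then $[N]\subseteq E_s$ and nothing passes. Otherwise, let $A_t$ be the event that the $t$-th arrival $y$ is not captured and has $\langle e_y,u\rangle\ge2\beta$. This event depends only on $E_s\cap[t-1]$. If it occurs and $t\in E_s$, then $y$ becomes a pivot with $\langle y-o,u\rangle\ge2\beta\lambda a\ge\beta a$. By Lemma 2,

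$$\frac MN\sum_t\Pr[A_t]\ \le\ \sum_t\Pr[A_t\text{ and }t\in E_s]\ \le\ \frac1\delta .\qquad∎$$

**Lemma 4.** If $x$ passes and no pivot of the cell is within $c_2$ of $q$, then

$$|x-o|^2+|q-o|^2\ge c_1^2 .\tag{5}$$

**Proof:** Since $x$ passes, the cell has more than $1/\delta$ pivots. By Lemma 2, some pivot $z$ has $\langle z-o,o-q\rangle\le\beta a|q-o|$. As $|q-o|\le R+1$,

$$c_2^2<|q-z|^2\le|q-o|^2+a^2+2\beta R(R+1).$$

Also $a^2=\lambda^2a^2+\delta^2a^2\le|x-o|^2+\delta^2R^2$. Now apply (3). ∎

### A1.2 Choosing the Target

The next lemma chooses a point $w$. In one hashing step, squared distances to $w$ will measure the cost to $q$ and to $x$. The quantity $h^2$ will measure how fast the competitors of $x$ disappear.

**Lemma 5.** Suppose $|x-o|\le R$ and (5) holds. Then $x\ne o$, and there is a point $w$, determined by $o,x,q$, such that $h:=\langle w-o,e_x\rangle$ satisfies

$$h\ge h_0,\qquad|w-o|\le\Lambda,\qquad|w-q|\le\sqrt{\rho_q}\,h,\qquad|w-x^*|\le\sqrt{\rho_u}\,h .$$

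Here $x^*=o+he_x$ in general mode, and $x^*=x$ in balanced mode.

**Proof:** Put $A=|x-o|$ and $B=|q-o|$. We have $|A-B|\le1$ and $A+B\ge c_1$, so $A,B\ge a_0$. The angle $\omega$ between $e_x$ and $e_q$ satisfies

$$\cos\omega\ge\frac{A^2+B^2-1}{2AB}\ge1-\frac1{A^2+B^2}\ge\alpha .$$

*General mode.* Let $\omega_0=\arccos\alpha$ and $\psi_0=\arctan\sqrt{\rho_u}$. By (2), $\psi_0\le\omega_0$. Put $\psi=\min(\psi_0,\omega)$ and $\varphi=\omega-\psi$, so that $0\le\varphi\le\omega_0-\psi_0$.

Take $w-o$ of length $B/\cos\varphi$ in the plane of $e_x$ and $e_q$, at angle $\psi$ from $e_x$ and angle $\varphi$ from $e_q$. Then $|w-o|\le(R+1)/\alpha$ and $h=|w-o|\cos\psi\ge\alpha a_0$. The projections of $w-o$ onto $e_x$ and $e_q$ are $x^*-o$ and $q-o$. Hence $|w-x^*|=h\tan\psi\le\sqrt{\rho_u}\,h$, and by (2),

$$\frac{|w-q|}{h}=\frac{\sin\varphi}{\cos\psi}\le\frac{\sin(\omega_0-\psi_0)}{\cos\psi_0}=\sqrt{1-\alpha^2}-\alpha\sqrt{\rho_u}=\sqrt{\rho_q}.$$

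*Balanced mode.* If $q=x$, take $w=x$. Otherwise let $\ell=|q-x|$ and $\bar x=(x+q)/2$, and put

$$\mu=\langle\bar x-o,e_x\rangle=\tfrac12(A+B\cos\omega)\ge a_0/2 .$$

Let $e^\perp$ be the component of $e_x$ orthogonal to $q-x$, and set $w=\bar x+\ell^2e^\perp/(4\mu)$. The component of $\bar x-o$ orthogonal to $e_x$ has length $\ell|e^\perp|/2$. Therefore $|\bar x-o|^2=\mu^2+\ell^2|e^\perp|^2/4$, which gives

$$h=\mu+\frac{\ell^2|e^\perp|^2}{4\mu}=\frac{|\bar x-o|^2}{\mu},$$

$$|w-x|^2=|w-q|^2=\frac{\ell^2}4+\frac{\ell^4|e^\perp|^2}{16\mu^2}=\frac{\ell^2|\bar x-o|^2}{4\mu^2}.$$

By the parallelogram law,

$$\frac{h^2}{|w-x|^2}=\frac{4|\bar x-o|^2}{\ell^2}=\frac{2A^2+2B^2-\ell^2}{\ell^2}\ge2c_1^2-1 .$$

Finally, $h\ge\mu\ge h_0$ and $|w-o|\le R+\frac12+\frac1{2a_0}\le\Lambda$. ∎

### A1.3 One Hashing Step

**Lemma 6.** Let $o,w,h$ be as in Lemma 5, with $|o|\le R$, and put $\Delta=(h-\zeta)^2$. Let $Y$ be a collection of at most $N$ points with $\langle w-o,e_y\rangle\le2\beta\Lambda$. Suppose all of these are independent of $g_{i,1},\dots,g_{i,T}$. With probability $1-o(1)$, there is an index $j\in[T]$ such that:

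- (a) the tag $\tau$ of $x$ for $j$ lies in $[h-2\delta,h+\delta]\subseteq[0,\Lambda+1]$;
- (b) $\pi_i(j\mid q)\ge\Gamma^{-(\rho_q+\varepsilon)\Delta-o(1)}$ and $\pi_i(j\mid\hat x)\ge\Gamma^{-(\rho_u+\varepsilon)\Delta-o(1)}$;
- (c) at most $4N\Gamma^{-\Delta}$ points of $Y$ have tag $\tau$ for $j$.

**Proof:** Let $X$ consist of $q$, $x$, $w$, $e_x$, and the points $o+\tau'e_x$ for all $\tau'\in\delta\mathbb Z\cap[0,\Lambda+1]$. It contains $O(1)$ vectors, each of norm $O(1)$. Call $g$ *good* if $\xi=g-\theta w$ satisfies

$$|\langle\xi,z\rangle|\le\sqrt\theta\ \text{ for all }z\in X,\qquad\#\{y\in Y:\langle\xi,e_y\rangle\ge\theta(h-\zeta)\}\le4N\Gamma^{-\Delta}.$$

Suppose first that $\xi$ is a standard Gaussian. The first condition then holds with probability $1-o(1)$. The second holds with probability at least $3/4$, by the Gaussian tail bound, the identity $\Gamma=e^{\theta^2/2}$ and Markov's inequality. So the good set has measure at least $1/2$ under $N(\theta w,\mathrm{Id})$.

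On the good set, the density of $N(0,\mathrm{Id})$ relative to $N(\theta w,\mathrm{Id})$ is

$$e^{-\theta\langle\xi,w\rangle}\,\Gamma^{-|w|^2}\ge e^{-\theta^{3/2}}\,\Gamma^{-|w|^2}.$$

Each $g_{i,j}$ is therefore good with probability at least $\frac12e^{-\theta^{3/2}}\Gamma^{-|w|^2}$. With probability $1-o(1)$, some $g_{i,j}$ with $j\le e^{2\theta^{3/2}}\Gamma^{|w|^2}$ is good. This range lies within $[T]$, because $|w|\le R+\Lambda$ and $e^{\theta^{3/2}}=\Gamma^{o(1)}$. Fix such a $j$.

For $z\in X$ and $l\in[T]$ put $F_l(z)=l^{-1}e^{\theta\langle g_{i,l},z\rangle}\Gamma^{-|z|^2}$. Then $\pi_i(j\mid z)=F_j(z)/\sum_lF_l(z)$ and $\mathbb EF_l(z)=1/l$. Since $\ln T=O(\theta^2)$, Markov's inequality shows that with probability $1-o(1)$ we have $\sum_lF_l(z)\le e^\theta$ for all $z\in X$. For the good index,

$$F_j(z)\ge e^{-3\theta^{3/2}}\,\Gamma^{-|w|^2+2\langle w,z\rangle-|z|^2}.$$

Consequently

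$$\pi_i(j\mid z)\ge\Gamma^{-|w-z|^2-o(1)}\qquad\text{for all }z\in X.\tag{6}$$

The number $\langle g_{i,j}/\theta-o,e_x\rangle$ is within $\theta^{-1/2}\le\delta$ of $h$, which proves (a). It follows that $\hat x\in X$ and $|\hat x-x^*|\le2\delta$. Then (b) follows from (6), Lemma 5 and (4).

For (c), a point $y\in Y$ with tag $\tau$ has

$$\langle\xi,e_y\rangle/\theta=\langle g_{i,j}/\theta-o,e_y\rangle-\langle w-o,e_y\rangle\ge h-2\delta-2\beta\Lambda=h-\zeta .$$

Goodness bounds the number of such points. ∎

### A1.4 Correctness

**Proposition 7.** In one copy of the structure, with probability $1-o(1)$, some address in $I(q)$ holds a pivot within $c_2$ of $q$.

**Proof:** We ignore the size test on the sets $E_s$, which costs $o(1)$ in probability. We follow one path $\sigma_0,\sigma_1,\dots$ of cells visited by $x$, starting at the root. Every cell on the path will have its address in $I(q)$, as the root does.

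On reaching $\sigma_s$, with an address of length $i$, we will have revealed only $E_0,\dots,E_{s-1}$ and the Gaussians of levels $1,\dots,i$. These determine $\sigma_s$ and its entire arrival sequence, since arrivals at a cell depend only on its ancestors. Let $N$ be the number of arrivals and $o$ the center.

If (5) holds at $\sigma_s$, fix $w$ and $h$ from Lemma 5 now, and put $u=(w-o)/|w-o|$. Then reveal $E_s$. If $w$ was defined, we declare failure when more than $\theta N/(\delta M)$ passing points have $\langle e_y,u\rangle\ge2\beta$. By Lemma 3 this has probability at most $1/\theta$. There are now three cases.

*Some pivot of $\sigma_s$ is within $c_2$ of $q$.* We stop with success. This covers the case that $x$ is retained. It also covers the case $a\le a_0$, because the pivot is then within $2a_0+1=c_1$ of $q$.

*Otherwise, $x$ is captured.* Let $\sigma_{s+1}$ be the capturing child. It has the same address and at most $N$ arrivals, and the weight of $x$ is unchanged.

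*Otherwise, $x$ passes.* By Lemma 4, (5) holds, so $w$ was defined. We show below that $i<K$. Let $Y$ be the passing points with $\langle e_y,u\rangle<2\beta$. Reveal the Gaussians of level $i+1$ and apply Lemma 6, declaring failure if it gives no index. Let $j$ and $\tau$ be the resulting index and tag. The number $N'$ of passing points with tag $\tau$ for $j$ satisfies

$$1\le N'\le\frac{\theta N}{\delta M}+4N\Gamma^{-\Delta}\le N\,\Gamma^{-\Delta+o(1)}.$$

The first inequality holds because $x$ is counted. The last uses $\Delta\le\Lambda^2$. The child labelled $(j,\tau)$ has at most $N'$ arrivals.

Let $\Phi$ be the sum of the values $\Delta$ over all passes so far, including this one. Multiplying these at most $K$ inequalities gives

$$\Gamma^{\Phi}\le n^{1+o(1)}.\tag{7}$$

By Lemma 6(b) and (7), the new address $v$ and the new weight $W'$ of $x$ satisfy

$$\pi(v\mid q)\ge n^{-\rho_q-\varepsilon-o(1)},\qquad W'\ge n^{-\rho_u-\varepsilon-o(1)}.$$

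So $v\in I(q)$, and $x$ does enter the child labelled $(j,\tau)$. We take that child as $\sigma_{s+1}$.

Each pass adds at least $h_0^2/4$ to $\Phi$. Completing $K$ passes would give $\Gamma^\Phi\ge n^2$, contradicting (7). The path therefore never reaches an address of length $K$. It stops after at most $K+J$ cells, and each declares failure with conditional probability $o(1)$. ∎

With $O(\log n)$ copies, the failure probability drops below $n^{-2}$. On the event of Lemma 1, a data point within $r$ of the query has embedded distance at most $1$, and any returned point has original distance at most $cr$. This proves part 1 of Theorem 1.

### A1.5 Time and Space

**Buckets.** A cell has $O(M\log n)$ pivots, and there are $H=O(1)$ admissible tags. A cell with a given address is specified by at most $K$ tags, at most $J$ capture choices, and the order in which they occur. So each address has $O((M\log n)^J)$ cells and $O((M\log n)^{J+1})\le n^\varepsilon$ pivots, by the choice of $\gamma$.

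**Queries.** The values $\pi(v\mid q)$ sum to $1$ over the addresses of each length. Hence $|I(q)|\le(K+1)n^{\rho_q+2\varepsilon}$. The set $I(q)$ is closed under prefixes and $T\le n^\varepsilon$. A depth-first search therefore lists it in time $n^{\rho_q+O(\varepsilon)}$, which also bounds the time to scan the buckets.

**Insertions.** For each fixed tag, the values $\pi_{i+1}(j\mid\hat x)$ sum to at most $1$ over $j$. A passing call of weight $W$ thus creates calls of total weight at most $HW$. Every call has weight at least $n^{-\rho_u-2\varepsilon}$. So at most $H^Kn^{\rho_u+2\varepsilon}$ calls enter the addresses of each length, and each leads to at most $J$ captures.

With cells and buckets kept in balanced search trees, a call costs $(M+T)\log^{O(1)}n$. An insertion therefore takes time $n^{\rho_u+O(\varepsilon)}$, and the space is $n^{1+\rho_u+O(\varepsilon)}$.

**Balanced mode.** A call for $x$ at address $v$ has weight exactly $\pi(v\mid x)$. Since $\rho_q=\rho_u$, we have $v\in I(x)$.

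The constants in $O(\varepsilon)$ are absolute, so rescaling $\varepsilon$ completes the proof of Theorem 1. ∎

### A1.6 Proof of Corollary 3

In each copy, assign every point independently to one of $2k$ uniformly random classes. Give each class on each machine its own cell tree. All trees of a copy use the same seed, and hence the same set $I(q)$.

Condition on the event of Lemma 1, and let $x$ be within original distance $r$ of $q$. With probability at least $1/2$, no other point within original distance $cr$ shares its class. In that case, the pivot that Proposition 7 provides in the tree of $x$ must be $x$ itself. With $O(\log n)$ copies and a union bound, every such $x$ is stored at a probed address, except with probability $n^{-2}$.

Now add $L=O(\log n)$ random hyperplane bits $b_1,\dots,b_L$ to the seed. Two points at angle $\omega$ agree on a bit with probability $1-\omega/\pi$ [16]. On our sphere, this probability is at least $p_1$ at distance at most $c_2$, and at most $p_2$ at distance above $c_3$, for constants $p_1>p_2$.

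For each point $y$ in bucket $v$, store its identifier under the $L$ keys $(v,l,b_l(y))$. For each $v\in I(q)$, the query reads the $L$ keys $(v,l,b_l(q))$ and reports the identifiers that appear under at least $(p_1+p_2)L/2$ of them. By Hoeffding's inequality, except with probability $n^{-2}$, this accepts every fetched point within $c_2$ and rejects every point beyond $c_3$.

All reported points then lie within original distance $cr$, so there are at most $k$ of them in total. The machines take unions of their outputs along a binary tree. ∎

## Appendix 2: Proof of the Lower Bound

We use the standard random instance and hypercontractivity, as in [7]. The list-of-points bound in [7] assumes that a bucket holds all data points in a predetermined region. Here the contents are arbitrary, so we bound the best point that each bucket could hold.

Split each address into $b$ slots, so that each slot holds at most one point. A query then reads at most $Q=n^{\rho_q+o(1)}$ slots, and at most $S=n^{1+\rho_u+o(1)}$ slots are occupied.

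**The instance.** Let $\eta=d^{-1/8}$, $r=(1-\eta)d/(2C)$ and $\alpha=1-(1-2\eta)/C$. Draw $x_1,\dots,x_n$ independently and uniformly from the cube. Obtain $q$ from a uniformly chosen $x_{i^*}$ by flipping each bit independently with probability $(1-\alpha)/2$.

Since $\eta^2d\gg\ln n$, Hoeffding's inequality shows that with probability $1-o(1)$ the point $x_{i^*}$ is within $r$ of $q$ and all other points are beyond $Cr$. So with probability $\Omega(1)$, some slot read by $q$ holds $x_{i^*}$. Fix a seed for which this is true.

**The value of one slot.** Let $B_v$ be the set of queries that read slot $v$, and let $\mu_v$ be its uniform measure. Then $\sum_v\mu_v\le Q$. Let $T_\alpha$ be the noise operator, and put $F_v=\max_iT_\alpha\mathbf 1_{B_v}(x_i)$. Given the dataset, an occupied slot $v$ both holds $x_{i^*}$ and is read with probability at most $F_v/n$. Therefore

$$\mathbb E\sum_{v\text{ occupied}}F_v=\Omega(n).\tag{8}$$

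Fix $\kappa>0$, and put $s=1+\kappa$ and $s'=1+\alpha^2\kappa$. The hypercontractive inequality [18, Chapters 9–10] states that $\|T_\alpha\phi\|_s\le\|\phi\|_{s'}$ for every real function $\phi$ on the cube. Bounding the maximum by a sum gives

$$\mathbb EF_v^s\le n\,\mu_v^{s/s'}.$$

**Summing over slots.** Put $\nu=Q/S$ and $U=n^{1/s}\nu^{1/s'}$.

- If $\mu_v>\nu$, then $\mathbb EF_v\le n^{1/s}\mu_v^{1/s'}\le U\mu_v/\nu$. These slots contribute at most $UQ/\nu=US$ to (8).
- If $\mu_v\le\nu$, then $\mathbb EF_v^s\le U^s\mu_v/\nu$, because $s\ge s'$. Use the inequality $F_v\le U+U^{1-s}F_v^s$. Sum its first term over the at most $S$ occupied slots, and its second term over all slots of this kind. They contribute at most $2US$.

So (8) forces $US=\Omega(n)$. Compare exponents as $n\to\infty$, now writing $\alpha$ for its limit $1-1/C$:

$$\rho_u+\frac1s+\frac{\rho_q-1-\rho_u}{s'}\ge0 .$$

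Multiplying by $ss'/\kappa$ and rearranging gives

$$\Big(1+\frac1\kappa\Big)\rho_q+(1+\kappa)\,\alpha^2\rho_u\ \ge\ 1-\alpha^2 .$$

The infimum of the left side over $\kappa>0$ is $(\sqrt{\rho_q}+\alpha\sqrt{\rho_u})^2$. Since $1-\alpha^2=(2C-1)/C^2$, this is (1). ∎
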